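# Characterizing the Zero-Sum Partially Observable Stochastic Games That Avoid Nested Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested beliefs obstruct dynamic programming in two-player zero-sum partially observable stochastic games (POSGs). Subclasses such as POSGs with public observations remove the obstacle by assumption. We determine when it can be removed at all. We fix finite dynamics and observations and consider all rewards, allowing the players to announce public bits and to make side moves that affect only rewards. Our results are: (1) The reachable nested beliefs have a continuous finite-dimensional summary that determines all values if and only if boundedly many private states suffice for optimal play. This happens if and only if the game can be rewritten, by finite automata, with public observations and finitely many sufficient private states. (2) In that case beliefs factor into one vector per player and a strategy-independent kernel, and the value is concave in one vector and convex in the other. For fixed rational dynamics, the $\gamma$-discounted value can be $\epsilon$-approximated in time polynomial in $1/\epsilon$ and $1/(1-\gamma)$. (3) For rational dynamics, the rewriting can be computed whenever it exists, but its existence is undecidable.

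## Introduction

A single agent with partial information can replace its history by a belief over states. The belief has a fixed dimension, does not depend on the rewards, and determines the value of every continuation. In a POSG this is no longer enough. Each player must also reason about the belief of the opponent, about the belief of the opponent about that belief, and so on.

The usual remedy is to restrict the model. One may assume that actions and observations are public (Ghosh, McDonald, and Sinha 2004) or that one player is perfectly informed (Horák, Bošanský, and Pěchouček 2017). Horák and Bošanský (2019) introduced POSGs with public observations (PO-POSGs). There, each player has a private state, and the two states evolve separately given public observations. Two probability vectors then summarize the past, and the value is a convex-concave function of them. The authors asked whether the factorization of the states can be relaxed.

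Each of these assumptions is only a sufficient condition. It is natural to suspect that other POSGs have finite-dimensional beliefs of a quite different form, which a better analysis or a learned representation could find. We show that there are none, as long as the representation has to work for all rewards and under public signaling.

We attach to the dynamics and observations of a POSG a single number, the *width*. It is the largest number of nested beliefs that a player can hold within one commonly known situation. Our contributions are as follows.

(1) Finite width is equivalent to each of four properties: the reachable beliefs have a continuous finite-dimensional summary; polynomially many stored beliefs approximate all of them; optimal play needs boundedly many private states; and the game has a finite-state *presentation* with public observations (Theorem 1).

(2) In every presentation, the public belief has the form $x(\theta_1)K(\theta_1,\theta_2,s)y(\theta_2)$. The vector $x$ depends only on the strategy of player 1, the vector $y$ only on that of player 2, and the kernel $K$ on neither (Theorem 2). PO-POSGs are a case in which $K$ itself is a product. For fixed rational dynamics of finite width, value iteration takes time polynomial in the accuracy and the effective horizon (Theorem 3).

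(3) For rational dynamics, "width at most $N$" is decidable and "finite width" is not (Theorem 4). Hence no decidable condition captures exactly the POSGs of finite width.

The necessity statements concern the dynamics together with all rewards, public announcements and side moves. One particular reward function may be much easier than the width suggests.

## Related Work

Nested beliefs were formalized by Mertens and Zamir (1985). General zero-sum games satisfy a recursive formula over them (Mertens, Sorin, and Zamir 2015, Chapter IV). Algorithms for general POSGs use distributions over pairs of histories, whose dimension grows with time (Wiggers, Oliehoek, and Roijers 2016; Delage et al. 2024; Escudie, Sabatelli, and Dibangoye 2026).

Several works give sufficient conditions for compression. Nayyar et al. (2014) assume that common beliefs do not depend on strategies, and Kartik and Nayyar (2019) treat zero-sum games without this assumption. Oliehoek, Whiteson, and Spaan (2009) merge equivalent histories in cooperative problems. The closest work is that of Tang, Subramanian, and Teneketzis (2024), who show that *mutually sufficient information* supports an equilibrium. The private states of our presentations are sufficient in this sense, and Lemma 5 follows their fixed-point argument. To our knowledge, the necessity of such a structure, its finite-state form and the factorization have not been shown before. Berwanger, Kaiser, and Puchala (2011) study a qualitative counterpart of our tree of kernels for coordination games.

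We borrow three further tools. The distance between beliefs is that of Gensbittel, Pęski, and Renault (2022), building on Gossner and Mertens (2001). Eliciting nested beliefs by iterated scoring rules is standard (e.g., Dekel, Fudenberg, and Morris 2006). Using irreducible components as states of an automaton comes from the theory of weighted automata (Bell and Smertnig 2021).

## POSGs and Their Beliefs

**Definition 1.** A *frame* is a tuple $F=\langle S,A_i,O_i,P,b_0\rangle$, $i\in\{1,2\}$, where

- $S$, $A_i$ and $O_i$ are finite sets of states, actions and observations,
- $P(s'o_1o_2\,|\,sa_1a_2)$ is the probability of the next state and the two observations,
- $b_0\in\Delta(S)$ is the law of the initial state.

**Definition 2.** A *game on $F$* is a finite sequence of rounds, each of one of two kinds.

- In a *play round*, the players choose actions simultaneously, $P$ is applied, and player $i$ learns $o_i$.
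- In a *talk round*, each player chooses a bit and learns the bit of the opponent. The state does not change.

In every round $t$, player $i$ also chooses a *side move* $m_i$ from a finite set, unseen by the opponent. Player 1 receives an unobserved reward $R_t(sa_1a_2m_1m_2)$ from player 2. The players have perfect recall and care about the sum of rewards.

A talk round has the same format as a play round, with bits as actions and observations. A *move* is an action together with a side move. Join two histories of opposite players if they occur together under some strategy profile. A *public state* is a connected component of this graph, that is, a smallest event that is common knowledge regardless of the strategies.

### Nested beliefs

A *structure* is a nonzero array $Q:\Theta_1\times\Theta_2\times S\to\mathbb R_{\ge0}$, where $\Theta_i$ is a finite set of *types* of player $i$. We delete types of zero mass and write $n_i(Q)=|\Theta_i|$. We normalize $Q$ whenever probabilities are meant, and we ignore renamings of types. Types $\theta_1,\theta_2$ are *adjacent* if $\sum_sQ(\theta_1,\theta_2,s)>0$. This defines the *components* of $Q$.

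For positive vectors $x,y$, the *reweighting* $xQy$ has entries $x(\theta_1)Q(\theta_1,\theta_2,s)y(\theta_2)$. For weights $x$ on $\Theta_1\times A_1$ and $y$ on $\Theta_2\times A_2$, let

$$Q[x,y]\big((\theta_1,a_1,o_1),(\theta_2,a_2,o_2),s'\big)=x(\theta_1,a_1)\,y(\theta_2,a_2)\sum_sQ(\theta_1,\theta_2,s)P(s'o_1o_2|sa_1a_2).\tag{1}$$

If $x,y$ are one-round strategies $\pi_i(a_i|\theta_i)$, this is the structure after a play round. The same formula, with the transition of a talk round, gives the structure after a talk round.

Let $\tau_i^0$ be constant, and let $\tau_i^{k+1}(\theta_i)$ be the conditional law of $(s,\tau^k_{-i}(\theta_{-i}))$ given $\theta_i$. The sequence $\tau_i(\theta_i)=(\tau_i^k(\theta_i))_k$ is the *nested belief* of $\theta_i$. A structure is *reduced* if distinct types of a player have distinct nested beliefs.

**Definition 3.** A pair $f=(f_1,f_2)$ of maps on the type sets is a *merging* of $Q$ if, for both $i$, the conditional law of $(s,f_{-i}(\theta_{-i}))$ given $\theta_i$ depends only on $f_i(\theta_i)$. We write $f(Q)$ for the structure obtained by adding up the masses of merged types.

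Being a merging depends only on the partitions induced by $f$. It says that certain nonnegative vectors are proportional, so it is expressed by the vanishing of $2\times2$ minors. These are homogeneous quadratic polynomials in the entries of $Q$.

A *table* is a function $g:S\times M_1\times M_2\to[-1,1]$ with $M_1,M_2$ finite. Let $\mathrm{val}(Q,g)$ be the value of the one-shot game in which $(\theta_1,\theta_2,s)\sim Q$ and player $i$ chooses an element of $M_i$ knowing $\theta_i$. Up to scaling, every finite continuation of a game on $F$ is a table, with pure continuation plans as the choices. The following facts are standard.

**Lemma 1.** *(i) A merging preserves nested beliefs and all values $\mathrm{val}(\cdot,g)$.*

*(ii) The pair $\tau$ is the coarsest merging, and $\mathrm{red}(Q):=\tau(Q)$ is reduced.*

*(iii) If $C$ is a union of components of $Q$, then every component of $\mathrm{red}(C)$ is, up to scaling, a component of $\mathrm{red}(Q)$.*

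*Proof.* (i) By induction on $k$, the types $\theta_i$ in $Q$ and $f_i(\theta_i)$ in $f(Q)$ have the same $\tau_i^k$. They also face the same law of $(s,f_{-i}(\theta_{-i}))$. Hence an equilibrium on $f(Q)$, composed with $f$, is an equilibrium on $Q$.

(ii) By induction, $\tau_i^{k+1}$ determines $\tau_i^k$. The induced partitions therefore get finer and eventually stabilize. At that point the definition of $\tau^{k+1}$ says that $\tau$ is a merging. The rest follows from (i).

(iii) A type of $C$ has the same nested belief in $C$ and in $Q$. By (ii), its image has the same conditional law in $\mathrm{red}(C)$ and in $\mathrm{red}(Q)$. A connected structure is determined up to scaling by its conditional laws, since these fix the ratio of the masses of any two adjacent types. □

**Definition 4.** The set $\mathcal R$ of *reachable beliefs* is the smallest set of normalized structures with two properties. First, it contains $b_0$, viewed as a structure with one type per player. Second, if $Q\in\mathcal R$ and $Q'$ arises from $Q$ by a play round or a talk round under fully mixed one-round strategies, then it contains every component of $\mathrm{red}(Q')$. The *width* of $F$ is

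$$w(F)=\sup_{Q\in\mathcal R}\max\{n_1(Q),n_2(Q)\}.$$

Thus $\mathcal R$ contains only what arises when the players discard everything except their nested beliefs and condition on everything that is common knowledge. If $Q\in\mathcal R$, then $\mathrm{red}(xQy)\in\mathcal R$ for all positive $x,y$. Indeed, let the players announce 1 with probabilities proportional to $x$ and $y$, and apply Lemma 1(iii).

We compare beliefs by the largest error that confusing them can cause:

$$d(Q,Q')=\sup_g|\mathrm{val}(Q,g)-\mathrm{val}(Q',g)|.$$

For normalized structures on the same type sets, $d(Q,Q')\le\|Q-Q'\|_1$.

### Presentations with public observations

A *rule* for a structure $K$ is a pair of maps $\delta$ that is a merging of $K[x,y]$ for all positive $x,y$ in Equation (1). The types and the support of $K[x,y]$ do not depend on these weights.

**Definition 5.** A *presentation* of $F$ is a tree of structures $K_h$, called *kernels*, with root $K_\emptyset=b_0$. Each node $h$ has a rule $\delta^h$ for $K_h$. Its children $K_{hc}$ are the components of $\delta^h(K_h[1,1])$, named by symbols $c$. The *size* is $\sup_{h,i}n_i(K_h)$. The presentation is *finite-state* if a deterministic finite automaton reads $h$, and its state, the *mode*, determines the type sets and support of $K_h$, the rule $\delta^h$ and the names of the components.

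A presentation rewrites the game as follows. Player $i$ keeps a *private state* $\theta_i$, which is a type of $K_h$. After a play round he replaces it by $\delta_i^h(\theta_i,a_i,o_i)$. The new private states of the two players are adjacent, so they lie in the same component $c$. Both players can compute $c$, which makes it a public observation. The kernel $K_h$ is the public belief under uniformly random play.

A PO-POSG, with its initial states dealt in a first round, has a presentation with $\theta_i=s_i$. Its kernels are product distributions, with $s=(\theta_1,\theta_2)$. Presentations of finite size also exist when the state is public and actions are hidden, when all actions and observations become public after a fixed delay, and when correlated cards are dealt once and followed by public actions. In contrast, the width is infinite if one player privately receives repeated noisy signals about a fixed bit.

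**Theorem 1.** *For every frame $F$, the following are equivalent.*

*(a) For some $D$ there is a $d$-continuous map $\varphi:\mathcal R\to\mathbb R^D$ such that $\varphi(Q)=\varphi(Q')$ implies $d(Q,Q')=0$.*

*(b) The number of $d$-balls of radius $\epsilon$ needed to cover $\mathcal R$ is bounded by a polynomial in $1/\epsilon$.*

*(c) There is an $N$ such that, in every game on $F$, both players have optimal strategies that use at most $N$ distinct mixed moves in each public state.*

*(d) The width $w(F)$ is finite.*

*(e) $F$ has a finite-state presentation.*

*Moreover, $w(F)$ is the least size of a presentation. If it is finite, it is also the least $N$ in (c) and the least size of a finite-state presentation.*

Condition (b) involves no continuity assumption. It applies to any method that rounds a belief to one of finitely many stored entries, uniformly over rewards. Condition (c) does not mention beliefs at all. We prove the theorem in the next two sections.

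## Building a Presentation

We first show that a rule forces beliefs to factor.

**Lemma 2.** *Let $\delta$ be a rule for $K$, and let $C$ be a component of $\delta(K[1,1])$. For all positive $x,y$, the restriction of $\delta(K[x,y])$ to the types of $C$ equals*

$$\Lambda(x,y)\cdot x'Cy',\tag{2}$$

*where $\Lambda(x,y)>0$ is a scalar, $x'>0$ is a linear function of $x$ alone, and $y'>0$ is a linear function of $y$ alone.*

*Proof.* Let $T$ be the restriction. It has the same support as $C$. Write $I$ and $J$ for types of players 1 and 2 in $C$.

Since $\delta$ is a merging, the law of $(J,s)$ given $I$ equals its law given any one type $(\theta_1,a_1,o_1)$ mapped to $I$. The factor $x(\theta_1,a_1)$ cancels in this conditional law, so it does not depend on $x$. Likewise, the law of $(I,s)$ given $J$ does not depend on $y$. The law of $s$ given an adjacent pair $(I,J)$ thus depends on neither. Hence

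$$T(I,J,s)=t_{IJ}(x,y)\,C(I,J,s),$$

where $t_{IJ}$ is bilinear and $t_{IJ}(1,1)=1$. Moreover, $t_{IJ}/t_{IJ'}$ does not depend on $x$, and $t_{IJ}/t_{I'J}$ does not depend on $y$.

It follows that $x'(I):=t_{IJ}(x,1)$ does not depend on $J$, and $y'(J):=t_{IJ}(1,y)$ does not depend on $I$. We also get $t_{IJ}(x,y)/t_{IJ'}(x,y)=y'(J)/y'(J')$, and symmetrically for $I,I'$. So the ratio $t_{IJ}(x,y)/(x'(I)y'(J))$ is the same on any two adjacent pairs that share a type. As $C$ is connected, this ratio is a single number $\Lambda(x,y)$. □

**Lemma 3.** *Every frame has a presentation of size at most $w(F)$.*

*Proof.* Fix a structure $K$. There are finitely many pairs of partitions of the types of $K[1,1]$. Each pair is a merging of $K[x,y]$ either for all $(x,y)$ or only on a proper algebraic subset. Call $(x,y)$ *generic* if it avoids all these proper subsets. Generic weights are dense, and at generic weights the mergings are exactly the rules. By Lemma 1(ii), $K$ has a coarsest rule $\delta$, and $\delta(K[x,y])=\mathrm{red}(K[x,y])$ for generic $(x,y)$. Using the coarsest rule at every node defines the *canonical presentation*.

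We claim that some reweighting of each canonical kernel belongs to $\mathcal R$. This proves the lemma, and it holds at the root.

Suppose that $\xi K_h\zeta\in\mathcal R$. This structure is reduced. Having a nontrivial merging is a finite union of closed conditions, so $\xi'K_h\zeta'$ is reduced for all $(\xi',\zeta')$ near $(\xi,\zeta)$. These structures belong to $\mathcal R$, by a talk round. A subsequent play round yields $K_h[x,y]$ with

$$x(\theta_1,a_1)=\xi'(\theta_1)\pi_1(a_1|\theta_1),\qquad y(\theta_2,a_2)=\zeta'(\theta_2)\pi_2(a_2|\theta_2).$$

Such weights fill an open set, so we can take them generic. The components of $\delta^h(K_h[x,y])$ then belong to $\mathcal R$. By Lemma 2, they are reweightings of the kernels $K_{hc}$. □

The canonical presentation need not be finite-state. Whether two types merge can depend on numerical coincidences in $K_h$, and there may be infinitely many kernels. The next lemma shows that such coincidences can be ignored at no cost in size.

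**Lemma 4.** *If $w(F)$ is finite, then $F$ has a finite-state presentation of size at most $w(F)$.*

*Proof.* Let $N=w(F)$. Name the types of player $i$ in each canonical kernel by $1,\dots,n_i\le N$, and number the components at each node. Only finitely many supports $\Sigma$ and finitely many rules, including their names, can then occur. For a fixed support and rule, the child named $c$ is $L_c(K)$ for a linear map $L_c$. Its support $\Sigma_c$ is determined by $\Sigma$ and the rule, because all entries are nonnegative.

Let $\mathcal K_\Sigma\subseteq\mathbb R^\Sigma$ be the set of canonical kernels with support $\Sigma$. Its Zariski closure is a finite union of irreducible components. The modes will be the pairs $(\Sigma,Z)$, where $Z$ is such a component.

The set $\mathcal K_\Sigma\cap Z$ is Zariski dense in $Z$, and it is split among finitely many rules. Since $Z$ is irreducible, the kernels that use one of these rules form a dense subset $Y$ of $Z$. Assign this rule $\delta$ to the mode.

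The minors expressing that $\delta$ is a merging of $K[x,y]$ are polynomials in $(K,x,y)$. They vanish for $K\in Y$, and hence for all $K\in Z$. Therefore $\delta$ is a rule for every $K\in Z$ that is positive on $\Sigma$. For such $K$, the components of $\delta(K[1,1])$ are the arrays $L_c(K)$, with supports $\Sigma_c$.

Finally, $L_c(Y)\subseteq\mathcal K_{\Sigma_c}$, so $L_c(Z)$ lies in the closure of $\mathcal K_{\Sigma_c}$. It is irreducible, being a continuous image of $Z$. Thus it lies in one irreducible component $Z'$. Let the automaton move from $(\Sigma,Z)$ to $(\Sigma_c,Z')$ on reading $c$.

Start in a mode that contains $b_0$. By induction, the kernel generated at each node lies in the set $Z$ of its mode and has support $\Sigma$. The assigned rule is therefore valid at every node. □

### Beliefs and strategies in a presentation

Fix a presentation and a game on $F$. The *public history* $\eta$ consists of the public observations $h$ and the announced bits. A strategy of player $i$ is *compressed* if it depends only on $(\eta,\theta_i)$.

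**Theorem 2.** *Let $\sigma_1,\sigma_2$ be fully mixed compressed strategies. There are positive vectors $x_\eta$ and $y_\eta$, depending continuously and only on $\sigma_1$ and on $\sigma_2$, respectively, such that*

$$\Pr[\theta_1,\theta_2,s\mid\eta]\ \propto\ x_\eta(\theta_1)\,K_h(\theta_1,\theta_2,s)\,y_\eta(\theta_2).\tag{3}$$

*Moreover, if player 1 uses an arbitrary strategy against $\sigma_2$, his belief about $(\theta_2,s)$ given his whole history is proportional to $K_h(\theta_1,\theta_2,s)y_\eta(\theta_2)$. The same holds with the roles exchanged.*

*Proof.* We use induction on the rounds, starting from $x_\emptyset=y_\emptyset=1$. A talk round multiplies $x_\eta$ and $y_\eta$ by the probabilities of the announced bits.

For a play round, put $x(\theta_1,a_1)=x_\eta(\theta_1)\sigma_1(a_1|\eta,\theta_1)$, with side moves summed out, and define $y$ likewise. The joint law after the round is proportional to $K_h[x,y]$. Applying $\delta^h$ and conditioning on $c$ gives Equation (3), with the vectors $x',y'$ of Lemma 2.

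Now let player 1 behave arbitrarily. After $(a_1,o_1)$, his belief is the conditional law of the type $(\theta_1,a_1,o_1)$ in $K_h[1,y]$. Since $\delta^h$ is a merging, his belief about the new $(\theta_2,s)$ is the conditional law of his new private state in $\delta^h(K_h[1,y])$. By Lemma 2, it has the stated form. □

**Lemma 5.** *If $F$ has a presentation of size $N$, then condition (c) holds with this $N$.*

*Proof.* Consider strategies that give every move probability at least $\epsilon>0$. By Theorem 2, a player facing such a compressed strategy solves a finite Markov decision process with states $(\eta,\theta_i)$. Its rewards and transitions are continuous in the strategy of the opponent.

Map that strategy to the set of compressed strategies that are optimal in every state of this process, subject to the bound $\epsilon$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a compressed profile from which no deviation respecting the bound is profitable, even a history-dependent one. Any limit point as $\epsilon\to0$ is a compressed equilibrium of the game.

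Both players compute the same $\eta$, so $\eta$ is constant on each public state. A compressed strategy therefore uses at most $N$ mixed moves there. □

## Necessity of Finite Width

Both lower bounds use a table that makes the players report their types.

**Lemma 6.** *For every reduced structure $Q$ there are $\kappa>0$ and a table $g$ with $M_i=\Theta_i$ such that, against a truthful opponent, every type loses at least $\kappa$ by any false report.*

*Proof.* Choose $k_0$ such that $\tau^{k_0}$ separates the types of both players. For reports $r_1,r_2$, let $\psi_i^k$ be the quadratic score of the forecast $\tau_i^k(r_i)$:

$$\psi_i^k=2\,\tau_i^k(r_i)\big(s,\tau_{-i}^{k-1}(r_{-i})\big)-\|\tau_i^k(r_i)\|_2^2.$$

Let $g$ be $\sum_{k=1}^{k_0}\lambda^k(\psi_1^k-\psi_2^k)$, scaled into $[-1,1]$.

Suppose that type $\theta_i$ reports $r_i\ne\theta_i$, and let $k$ be the first order at which their beliefs differ. The scores $\psi_i^j$ with $j<k$ do not change. Neither do the scores $\psi_{-i}^j$ with $j\le k$. The expectation of $\psi_i^k$ drops by $\|\tau_i^k(r_i)-\tau_i^k(\theta_i)\|_2^2>0$. All other terms contribute $O(\lambda^{k+1})$, so a small $\lambda>0$ works for all pairs of types. □

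### The dimension of beliefs

**Lemma 7.** *If $Q\in\mathcal R$, then $(\mathcal R,d)$ contains a bi-Lipschitz image of an open ball of dimension $n_1(Q)+n_2(Q)-2$.*

*Proof.* Take $g$ and $\kappa\le1$ from Lemma 6. For all $Q'$ near $Q$ with the same support, a false report still loses at least $\kappa/2$. Hence truthful reporting is an equilibrium on $Q'$ of the table $g_q=(g+\kappa q/4)/2$, for every $q:S\times\Theta_1\times\Theta_2\to[-1,1]$. It follows that

$$\mathrm{val}(Q',g_q)-\mathrm{val}(Q',g_0)=\tfrac\kappa8\,\mathbb E_{Q'}[q].$$

Subtracting this identity for two such structures and maximizing over $q$ gives

$$\tfrac\kappa{16}\|Q'-Q''\|_1\le d(Q',Q'')\le\|Q'-Q''\|_1.\tag{4}$$

Now consider the normalized reweightings $xQy$ with $x,y$ near 1 and with one coordinate of each fixed to 1. Since $Q$ is connected, $x$ and $y$ can be recovered smoothly from $xQy$ by multiplying ratios of entries along paths. The parametrization is therefore bi-Lipschitz in $\|\cdot\|_1$ on a small ball, and by Equation (4) also in $d$. Finally, $\mathrm{red}(xQy)$ belongs to $\mathcal R$ and is at distance 0 from $xQy$. □

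In particular, if a PO-POSG reaches beliefs with full support, no continuous reward-independent summary has dimension below the $|S_1|+|S_2|-2$ used by Horák and Bošanský (2019).

### The memory of optimal strategies

One could still hope that optimal play avoids the complicated beliefs. We rule this out by designing rewards that lead to any prescribed one.

**Lemma 8.** *For every $Q\in\mathcal R$ there is a game on $F$ in which every optimal strategy of either player $i$ uses at least $n_i(Q)$ distinct mixed moves in some public state.*

*Proof.* **Target strategies.** Let $Q_0=b_0,\dots,Q_t=Q$ be a chain as in Definition 4. The game consists of the same $t$ rounds and a final talk round, numbered $t$. Define

$$G_0=Q_0,\qquad G_{k+1}=\mathrm{red}(G_k[\pi_1^k,\pi_2^k]),$$

using the transition of round $k$. Here $\pi_i^k$ is the one-round strategy of the chain on the types of $Q_k$. It is uniform on all other types and in round $t$. By Lemma 1(iii) and induction, $Q_k$ is a component of $G_k$.

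Every history of player $i$ determines a type $\theta_i^k$ of $G_k$. Namely, $\theta_i^{k+1}$ is the nested belief of $(\theta_i^k,a_i,o_i)$ in $G_k[\pi_1^k,\pi_2^k]$. Let $\sigma_i^*$ draw its action from $\pi_i^k(\cdot|\theta_i^k)$. If both players do so, the law of $(\theta_1^k,\theta_2^k,s)$ is $G_k$. Since $\tau$ is a merging, induction on $k$ also gives:

(∗) If the opponent follows $\sigma_{-i}^*$, then whatever player $i$ does, his belief about $(\theta_{-i}^k,s)$ at each history is $G_k(\cdot\,|\,\theta_i^k)$.

**Rewards.** In round $k$, the side move of player $i$ consists of a *report* $r_i$, which is a type of $G_k$, and a *bet* $\beta_i$. The bet is a $\{-1,1\}$-valued function of the state, the report of the opponent and the action of the opponent. It earns

$$W_i=\beta_i(s,r_{-i},a_{-i})-\sum_a\pi_{-i}^k(a|r_{-i})\,\beta_i(s,r_{-i},a).$$

Let $g_k$ be the table of Lemma 6 for $G_k$, and let $\kappa\le1$ be a gap valid for all $k\le t$. Choose $\lambda>0$ with $4\lambda/(1-\lambda)<\kappa$ and $\lambda<1$, and set

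$$R_k=\lambda^k\big(g_k(s,r_1,r_2)+W_1-W_2\big).$$

Put $v_k=\mathbb E_{G_k}[g_k(s,\theta_1,\theta_2)]$ and $v=\sum_k\lambda^kv_k$.

**Optimal strategies.** Fix any strategy $\sigma_1$. Let player 2 follow $\sigma_2^*$ and report truthfully. His bets affect only rewards, so we may choose them later. Let $u$ be his history of actions and observations at round $k$. Let $\mu_k$ be the law of $(u,s,\theta_1^k)$, and let $\mu_k^*$ be this law when player 1 follows $\sigma_1^*$. Define

$$\rho_k=\|\mu_k-\mu_k^*\|_1,\qquad e_k=\Pr[r_1\ne\theta_1^k],$$

$$e'_k=\sum_{u,s,r,a}\Big|\Pr[u,s,r_1=r,a_1=a]-\Pr[u,s,r_1=r]\,\pi_1^k(a|r)\Big|.$$

Let player 2 bet, at each $u$, on the signs of these differences. Then $\mathbb E[W_2]=e'_k$. Also $\mathbb E[W_1]=0$, because player 2 draws his action afresh from $\pi_2^k(\cdot|r_2)$. By (∗) and Lemma 6,

$$\mathbb E[g_k(s,r_1,\theta_2^k)]\le\mathbb E[g_k(s,\theta_1^k,\theta_2^k)]-\kappa e_k\le v_k+\rho_k-\kappa e_k.$$

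Next we bound $\rho_k$. Replacing $\theta_1^k$ by $r_1$ changes a law by at most $2e_k$ in $\|\cdot\|_1$. Doing this twice shows that the law of $(u,s,\theta_1^k,a_1)$ is within $4e_k+e'_k$ of $\mu_k\otimes\pi_1^k$. The law $\mu_{k+1}$ is its image under a stochastic map that does not depend on $\sigma_1$. Thus $\rho_0=0$ and $\rho_{k+1}\le\rho_k+4e_k+e'_k$. The expected total reward is therefore at most

$$v-\sum_k\lambda^k\left[\Big(\kappa-\frac{4\lambda}{1-\lambda}\Big)e_k+\Big(1-\frac{\lambda}{1-\lambda}\Big)e'_k\right].\tag{5}$$

Both coefficients are positive. So every strategy of player 1 can be held to at most $v$. By symmetry, every strategy of player 2 can be made to concede at least $v$. By the minimax theorem, the value is $v$. Equation (5) now shows that an optimal $\sigma_1$ has $e_k=e'_k=0$ for all $k$, and hence $\mu_t=\mu_t^*$.

**Counting moves.** Consider round $t$ under an optimal $\sigma_1$ and the above strategy of player 2, and take a history $u$ of positive probability whose type lies in $Q$. By $\mu_t=\mu_t^*$ and (∗), every type adjacent to that of $u$ is the type of a history of player 1 that occurs together with $u$. By (∗) again, every type adjacent to that of such a history belongs to a history of player 2 that occurs together with it.

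Since $Q$ is connected, repeating this shows that one public state contains histories of positive probability for all $n_1(Q)$ types. At these histories $\sigma_1$ reports truthfully with probability one, so it uses $n_1(Q)$ distinct mixed moves. The argument for player 2 is symmetric. □

*Proof of Theorem 1.* Lemma 4 gives (d)⇒(e), Lemma 5 gives (e)⇒(c), and Lemma 8 gives (c)⇒(d). Lemmas 5 and 8 also show that every presentation, and every $N$ in (c), is at least as large as $w(F)$. With Lemmas 3 and 4, this proves the last two sentences of the theorem.

If $w(F)=N$, then $\mathcal R$ can be placed in a simplex of dimension less than $N^2|S|$, on which $d\le\|\cdot\|_1$. This gives (d)⇒(b).

Assume (b), and identify points at distance 0. We obtain a separable metric space of finite Hausdorff dimension. Such a space has finite topological dimension and embeds homeomorphically into some $\mathbb R^D$ (Hurewicz and Wallman 1941, Chapters VII and V). This gives (a).

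Assume (a), and let $Q\in\mathcal R$. By Lemma 7, a ball of dimension $n_1(Q)+n_2(Q)-2$ maps continuously and injectively into $\mathbb R^D$. By invariance of domain, $n_1(Q)+n_2(Q)-2\le D$. Hence $w(F)\le D+1$, which is (d). □

## Algorithm

We now turn to ordinary discounted POSGs. They have infinitely many play rounds, no talk or side moves, rewards $R(sa_1a_2)\in[0,1]$ and a discount factor $\gamma<1$. A frame is *rational* if $P$ and $b_0$ are.

### Approximating the value

Let $V_k(B)$ be the value of the first $k$ rounds when the types and the state are drawn from a structure $B$, multiplied by the total mass of $B$. Let $V=\lim_kV_k$.

**Theorem 3.** *In every presentation, $V(xK_hy)$ is concave in $x$ and convex in $y$. For a fixed rational frame of finite width $N$, the value $V(b_0)$ can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$, $1/(1-\gamma)$ and the encoding length of $R$ and $\gamma$. The degree is $O(N^2|S|+N|A_1|+N|A_2|)$.*

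*Proof.* The first claim follows as for PO-POSGs. For fixed $y$ and a fixed strategy of player 2, each type of player 1 responds separately, so the best-response payoff is linear in $x$. The value is the minimum of these linear functions. The case of $y$ is symmetric.

Write $R(B,\pi_1,\pi_2)$ for the expected first reward times the mass of $B$. We have the standard recursion

$$V_{k+1}(B)=\max_{\pi_1}\min_{\pi_2}\Big[R(B,\pi_1,\pi_2)+\gamma V_k(B[\pi_1,\pi_2])\Big].\tag{6}$$

Indeed, the right-hand side lies between the maxmin and the minmax of the game with $k+1$ rounds, and these are equal.

Fix a finite-state presentation of size $N$. Let $z$ be a mode and $B$ any nonnegative array that vanishes outside the support of $z$. Apply the rule of $z$ to $B[\pi_1,\pi_2]$, and let $B^c$ be the block named $c$. Write $zc$ for the next mode. Define $U_0=0$ and

$$U_{k+1}(z,B)=\max_{\pi_1}\min_{\pi_2}\Big[R(B,\pi_1,\pi_2)+\gamma\sum_cU_k(zc,B^c)\Big].\tag{7}$$

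The map $B\mapsto(B^c)_c$ does not expand $\ell_1$ distances. By induction, $U_k$ is positively homogeneous and $1/(1-\gamma)$-Lipschitz in $B$. For normalized $B$, the bracket is also $1/(1-\gamma)$-Lipschitz in each $\pi_i$, measured by the largest $\ell_1$ distance over types.

We claim that $U_k(z,B)=V_k(B)$ whenever $B$ is a reweighting of a kernel with mode $z$. Assume this for $k$, and let $\pi_1,\pi_2$ be fully mixed. The rule is a merging of $B[\pi_1,\pi_2]$, so it preserves $V_k$. The function $V_k$ adds up over components, and by Lemma 2 each $B^c$ is a reweighting of a child kernel. The brackets in Equations (6) and (7) therefore agree. By continuity they agree for all $\pi_1,\pi_2$, which proves the claim for $k+1$.

Evaluate Equation (7) on grids of mesh $\nu$ for the normalized arrays and for the one-round strategies. Round each normalized $B^c$ to the grid and each stored value to a multiple of $\nu$. One iteration adds an error of $O(\nu/(1-\gamma))$, and earlier errors shrink by the factor $\gamma$. It suffices to take $\nu$ of order $\epsilon(1-\gamma)^2$ and to run $O\big(\frac1{1-\gamma}\log\frac2{\epsilon(1-\gamma)}\big)$ iterations. The grids have dimensions at most $N^2|S|$, $N|A_1|$ and $N|A_2|$. □

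For comparison, truncating a general POSG yields a game tree whose size is exponential in $1/(1-\gamma)$.

### Recognizing the class

An *invertible Mealy machine* has a finite alphabet $X$, finitely many states and an initial state. In each state it reads a letter, outputs its image under a permutation that depends on the state, and moves to a new state. It thus defines a permutation $\alpha$ of $X^t$ for every $t$. We use the following result: no algorithm decides, given such a machine, whether some power $\alpha^m$, $m\ge1$, is the identity on all words (Gillibert 2018; Bartholdi and Mitrofanov 2020).

**Theorem 4.** *For rational frames:*

*(i) It is decidable, given $F$ and $N$, whether $w(F)\le N$. If $w(F)$ is finite, a finite-state presentation of size $w(F)$ can be computed.*

*(ii) It is undecidable whether $w(F)$ is finite, even if each player has a single action. Consequently, finite widths have no computable bound in terms of the encoding length of $F$.*

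*Proof.* (i) We first show how to check a candidate finite-state presentation. Its supports and components can be checked mode by mode. What remains is that certain minors vanish identically in $x,y$ at every kernel. Their coefficients are homogeneous quadratic polynomials in $K_h$, so they are linear in $K_h\otimes K_h$. Each transition of the automaton acts linearly on $K_h\otimes K_h$. We can therefore compute, for each mode, the span of these tensors over all $h$ that lead to it, by adding images until no span grows. Testing the linear conditions on a basis completes the check.

Now run two searches in parallel. The first enumerates and checks candidates of size at most $N$. The second expands the canonical presentation until it finds a kernel with more than $N$ types of one player. Each coarsest rule can be found by testing finitely many polynomial identities. By Theorem 1 and Lemma 3, exactly one search succeeds. Trying $N=1,2,\dots$ gives the second claim.

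(ii) Given a machine, build the following frame. The state stores a hidden uniform bit $j$ that never changes, the state of the machine, and the last letter read. In each round a uniform letter is drawn, shown to player 1 and fed to the machine. Player 2 sees this letter if $j=0$ and the output of the machine if $j=1$.

For an orbit $\Omega\subseteq X^t$ of $\alpha$, define a structure $K_\Omega$ in which both players have type set $\Omega$. It puts equal mass on the pairs $(u,u)$ with $j=0$ and the pairs $(u,\alpha(u))$ with $j=1$, for $u\in\Omega$. The rest of the state is determined by $u$. This structure is connected, and for $t=0$ it is $b_0$. Up to scaling, the components of $K_\Omega[1,1]$ are the structures $K_{\Omega'}$ for the orbits $\Omega'\subseteq\Omega X$.

We claim that $K_\Omega[x,y]$ is reduced for generic $x,y$.

- A type $u\ell$ of player 1 knows the last letter $\ell$. He gives odds $y(\alpha(u))/y(u)$ to $j=1$, and generically these odds differ for distinct $u\in\Omega$.
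- A type $u\ell$ of player 2 knows that the last letter is $\ell$ if $j=0$. His odds are $x(\alpha^{-1}(u))/x(u)$, which also differ generically for distinct $u$.

So first-order beliefs separate all types, and the coarsest rule is the identity. The canonical kernels are therefore the structures $K_\Omega$, up to scaling. By Theorem 1 and Lemma 3, $w(F)$ is the supremum of the orbit sizes of $\alpha$. This supremum is finite exactly when $\alpha$ has finite order.

A computable bound on finite widths, combined with (i), would decide whether $w(F)$ is finite. □

## Conclusions

We have characterized the finite zero-sum POSG dynamics whose nested beliefs have a continuous finite-dimensional summary, uniformly over rewards and under public signaling. They are exactly those that can be rewritten with public observations and finitely many sufficient private states. This shows how far the factorization in PO-POSGs can be relaxed. The two private states may be coupled to each other and to a hidden state through a strategy-independent kernel, but the influence of the two strategies must still factor. Outside this class, no fixed number of private states suffices for optimal play in all games on the dynamics.

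Several questions remain open. One is whether finite width becomes decidable when all observation pairs have positive probability. Another is to characterize compressibility for a single reward function. A third is to bound how fast the covering numbers in Theorem 1(b) grow for natural frames of infinite width, where we show only that they are not polynomially bounded.
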